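# Forgetting without feedback: Fixed random learning signals can erase class information at every width and depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct random target projection (DRTP) trains hidden layers from fixed random projections of the labels, and is intended for devices that keep learning after deployment. We ask what a DRTP network retains if it is left running. We consider plain stochastic updates on an i.i.d. stream, with a tanh first layer whose outputs are rounded to an arbitrary fixed precision. For smooth, positive, light-tailed class densities, any constant learning rate and almost every projection matrix, the long-run average test error is bounded below by a floor that does not depend on width, depth or initialization. For Gaussian classes with proportional covariances and affinely independent means, only Fisher's discriminants survive, and the same holds for decaying non-summable learning rates. For almost every pair of equiprobable Gaussian classes, the floor has a positive lower bound that depends on the separation of the means and the range of the covariance ratio, but not on the dimension. On an open set of Gaussian problems, every such constant-rate DRTP network ends close to chance, while a network with a frozen random hidden layer is almost perfect.

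## 1. Introduction

Backpropagation assigns credit to hidden neurons by sending the output error back through the network. Direct feedback alignment (DFA) replaces this backward pass with fixed random projections of the error [2]. Frenkel, Lefebvre and Bol [1] went further and projected the labels themselves. Their algorithm, DRTP, updates each layer during the forward pass, which makes it attractive for always-on learning in edge devices.

Two kinds of evidence support DRTP in [1]. First, its updates provably align with those of backpropagation for linear hidden layers trained on a single example. Second, on MNIST and CIFAR-10 it outperforms *shallow learning*, in which the hidden layers are random and frozen. The authors also observe that tanh units saturate, interpret this as a mechanism that stops learning, and suggest a learning rate scheduler as a possible improvement.

A DRTP unit, however, is never told that the network is already right, nor what the other units have learned. This raises a question for always-on use: *what does a DRTP network retain if it is left running, and is it then at least as good as shallow learning?*

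We show that it can be almost as much worse as possible. For rounded first-layer outputs, smooth i.i.d. data and almost every projection matrix, we prove three results.

1. At a constant learning rate, the network eventually sees only the sides of certain locally optimal hyperplanes, whatever its width, depth and initialization (Theorem 1).
2. For Gaussian classes with proportional covariances and affinely independent means, it sees only Fisher's discriminants. This also holds for decaying non-summable rates, with a finite-time bound (Theorem 2).
3. For two equiprobable Gaussian classes in general position, the constant-rate error has a dimension-free floor, although the Bayes error can be exponentially small in the dimension (Theorem 3).

The closest earlier results concern other kinds of failure. Reddy, Sabatini and Safaai [3] model an early collapse of DFA caused by the mean of the teaching signal, and find that class information largely survives it. Our effect is late, destroys information, and persists for teaching signals of mean zero. Wang et al. [4] observe experimentally that greedy local losses discard task-relevant information. Boursier and Flammarion [5] prove that large width need not rescue two-layer ReLU networks, on a constructed dataset and from small initialization. We know of no earlier error lower bound for DRTP.

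Our analysis of a single unit builds on the known link between sigmoidal updates and minimization of the classification error [6, 7]. A boundary-layer expansion with weight growth of order $t^{1/3}$ appears in [8], for softmax classifiers in the thermodynamic limit. That noise removes saddle points is classical [9].

## 2. Results

### 2.1. Each first-layer unit ends up constant or near a locally optimal hyperplane

The examples $(x_t,c_t)\in\mathbb R^d\times\{1,\dots,C\}$ are i.i.d., with $d\ge2$. Let $\rho_c$ be the density of class $c$ multiplied by its prior $\pi_c$. We call the data *regular* if every $\rho_c$ is a positive Schwartz function and $\mathbb E e^{a|x|}<\infty$ for all $a$. Finite Gaussian mixtures are regular.

The first layer has $N$ units. A unit with parameters $\theta=(w,\beta)$ outputs $f(\theta\cdot\tilde x)$, where $f=\tanh$ and $\tilde x=(x,1)$. Its row of the projection matrix $B_1^T$ is its *teaching vector* $b\in\mathbb R^C$. Algorithm 1 of [1] reads
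$$\theta_{t+1}=\theta_t+\eta_t g_t,\qquad g_t=b_{c_t}f'(\theta_t\cdot\tilde x_t)\,\tilde x_t. \tag{1}$$
This is stochastic gradient ascent on the first of the two functions
$$F(\theta)=\mathbb E[b_cf(\theta\cdot\tilde x)],\qquad G(\theta)=\mathbb E[b_c\operatorname{sign}(\theta\cdot\tilde x)].$$

Write $R=|\theta|$ and $u=\theta/R$. The two directions with $w=0$, called the *poles*, describe constant units. Every other direction describes an oriented hyperplane. Set
$$\mathcal M_b=\{u:\ \nabla G(u)=0,\ \nabla^2G(u)\preceq0\}.$$
A hyperplane is *locally optimal* if it is described by a point of $\mathcal M_b$ for some $b$ with nonzero entries. We call $b$ *admissible* if its entries are nonzero and the maximum of $G$ is not attained both at a pole and at a hyperplane.

**Lemma 1.** *For regular data, Lebesgue-almost every $b$ is admissible. If $b$ is admissible and $\eta_t=\eta>0$, then from every $\theta_0$, almost surely,*
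$$R_t\to\infty\qquad\text{and}\qquad\frac1T\sum_{t<T}\operatorname{dist}(u_t,\mathcal M_b)\to0 .$$
*Without a bias, that is, with $\tilde x=x$ in all definitions, this holds for every $b$ with nonzero entries, and moreover $\liminf R_t/t^{1/3}>0$.*

The proof is in Supplementary Note 1. It also shows that $\nabla G=0$ at a hyperplane is equivalent to
$$\sum_c a_cm_c=0,\qquad\sum_ca_c=0. \tag{2}$$
Here $m_c$ is the centroid of $\rho_c$ restricted to the hyperplane, and $a_c\neq0$ is $b_c$ times the integral of $\rho_c$ over it. Without a bias, only the first equation is imposed. For a Gaussian class $\mathcal N(\mu_c,\Sigma_c)$, the vector $m_c-\mu_c$ is a multiple of $\Sigma_cw$.

### 2.2. No width or depth recovers what the first layer discards

First-layer outputs are passed on through a *rounding* $Q$, a nonconstant nondecreasing step function on $(-1,1)$ with finitely many jumps. The rest of the network may be any function of these $N$ rounded outputs, chosen from past examples. This includes DRTP layers of any number and size.

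Let $\mathrm{err}_t$ be the test error after $t$ updates. Let $L_*$ be the infimum of the errors of classifiers that see only on which side of finitely many locally optimal hyperplanes $x$ lies. This number depends on the data distribution alone.

**Theorem 1.** *Let the data be regular, the learning rate constant, and the first-layer teaching vectors admissible. For every width, initialization, rounding and upper network, almost surely,*
$$\frac1T\sum_{t<T}(L_*-\mathrm{err}_t)_+\to0 .$$
*This also holds without rounding under the following conditions: the first layer has no biases (with $L_*$ defined accordingly), the upper network is a tanh network trained by DRTP, and a prediction counts as correct only if the true logit leads by at least $t^{-n}$, for an arbitrary fixed $n$.*

*Proof.* The density of $u\cdot\tilde x$ on $[-\frac12,\frac12]$ is bounded uniformly in $u$ (Supplementary Note 1). Hence
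$$\mathbb P(|\theta\cdot\tilde x|\le\ell)=O(\ell/R)\qquad(\ell\le R/2). \tag{3}$$
The function $Q\circ f$ is constant near $+\infty$ and near $-\infty$. So, outside an input set of probability $O(1/R_t)$, the rounded output of a unit is determined by $\operatorname{sign}(u_t\cdot\tilde x)$.

The map $u\mapsto\operatorname{sign}(u\cdot\tilde x)$ is uniformly continuous from the sphere to $L^1$. Replace each $u_t$ by a nearest point of the corresponding $\mathcal M_b$. The resulting classifier has error at least $L_*$. By Lemma 1, the probability that it differs from the network tends to zero in time average.

Without rounding, Lemma 1 and (3) show that all first-layer outputs are within $2e^{-2t^{1/6}}$ of their signs, outside an input set of probability $O(t^{-1/6})$. Upper-layer weights change by bounded amounts at each step. The Lipschitz constant of the logits, as functions of the first-layer outputs, therefore grows at most polynomially in $t$. For large $t$, a logit that leads by $t^{-n}$ still leads when the outputs are replaced by their signs, and the preceding argument applies. ∎

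### 2.3. With proportional covariances, only Fisher's discriminants survive

Let class $c$ be $\mathcal N(\mu_c,\sigma_c^2\Sigma)$, with affinely independent means. Fisher's discriminants are the $C-1$ numbers $(\mu_c-\mu_1)^T\Sigma^{-1}x$. Let $L_F$ be the smallest error attainable from them.

The next lemma says that a unit can depend on anything else only while its mean update is nonzero. This covers decaying learning rates, for which Lemma 1 is unavailable.

**Lemma 2.** *Let $b$ have nonzero entries. For every $\theta$, the rounded output $Q(f(\theta\cdot\tilde x))$ equals a function of Fisher's discriminants outside an input set of probability at most $K(1+R)|\nabla F(\theta)|$.*

**Theorem 2.** *For these classes, $L_*\ge L_F$. Moreover, suppose that the outputs are rounded, the teaching vectors have nonzero entries, and all first-layer units start with norm at most $R_0$. For all deterministic rates $\eta_t>0$ and any minibatch size,*
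$$\frac{\sum_{t<T}\eta_t\,\mathbb E(L_F-\mathrm{err}_t)_+}{\sum_{t<T}\eta_t}\le KN\left(\frac{1+R_0^2+d\sum_{t<T}\eta_t^2}{\sum_{t<T}\eta_t}\right)^{1/6}. \tag{4}$$
*The right side tends to zero whenever $\eta_t\to0$ and $\sum\eta_t=\infty$.*

In both statements, $K$ depends only on $Q$, $C$, an upper bound for the $|\mu_c|$, and positive upper and lower bounds for the priors, the $|b_c|$, the covariance eigenvalues and the singular values of the matrix with columns $(\mu_c,1)$. With $\eta_t=(t+1)^{-1/2}$, for example, forgetting therefore occurs in time polynomial in $N$, $d$ and $R_0$. The proofs are in Supplementary Note 2.

### 2.4. Almost every pair of Gaussian classes has a dimension-free error floor

For general covariances, the normals of the locally optimal hyperplanes need not lie in a small subspace. Information is lost nonetheless.

Consider two equiprobable classes $\mathcal N(\mu_1,\Sigma_1)$ and $\mathcal N(\mu_2,\Sigma_2)$. Put $\delta=\Sigma_1^{-1/2}(\mu_2-\mu_1)$, and let $s_1,\dots,s_d$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2$.

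**Theorem 3.** *Suppose that the $s_i$ are distinct, and that $|\delta|$ and all $s_i$ lie in $[1/\kappa,\kappa]$.*

*(a) $L_*$ is at least a positive constant that depends only on $\kappa$.*

*(b) For every $\varepsilon>0$ there is $r=r(\kappa,\varepsilon)>0$ such that $\max_i|s_i-1|\le r$ implies*
$$L_*\ge\Phi(-|\delta|/2)-\varepsilon ,$$
*where $\Phi$ is the standard normal distribution function.*

Almost every pair of Gaussians satisfies the hypothesis for some $\kappa$. The quantity $\Phi(-|\delta|/2)$ is the Bayes error that the problem would have if both covariances were $\Sigma_1$. Part (b) thus says that DRTP cannot accumulate small differences of variance, however many there are. The proof is in Supplementary Note 3.

### 2.5. Shallow learning solves problems on which DRTP falls to chance

For two equiprobable Gaussian classes, put
$$\mathcal B=\prod_{i=1}^d\left(\frac{2\sqrt{s_i}}{1+s_i}\right)^{1/2}.$$
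This is exponentially small in $d$ when a fixed fraction of the $s_i$ stay away from 1. The following baseline uses only standard arguments.

**Lemma 3.** *Draw the weights and biases of one hidden layer independently from $\mathcal N(0,1)$, freeze them, round the outputs by any $Q$, and train a softmax output layer. For almost every draw, all sufficiently large $N$, and then all sufficiently small constant $\eta$,*
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}_t\le2\mathcal B .$$

*Proof.* Since $\log(1+y)\le\sqrt y$, the logit difference $\log(\rho_1/\rho_2)$ has expected cross-entropy at most $2\int\sqrt{\rho_1\rho_2}$. By the Gaussian integral, this is at most $\mathcal B$.

The sampled parameters are almost surely dense, and $\theta\mapsto Q(f(\theta\cdot\tilde x))$ is continuous into $L^1$ where $w\ne0$. The loss is Lipschitz in the logits. Hornik's theorem therefore gives, for large $N$, output weights $W^*$ with expected cross-entropy $J(W^*)\le1.1\mathcal B$.

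The output layer performs stochastic gradient descent on the convex function $J$, with bounded gradients. Summing the increments of $\mathbb E|W_t-W^*|^2$ gives
$$\limsup_T\frac1T\sum_{t<T}\mathbb EJ(W_t)\le J(W^*)+O(\eta N).$$
Every error costs at least $\log2$, and $1.1/\log2<2$. ∎

**Corollary (separation).** *For every $\varepsilon>0$ there are a dimension $d$ and a nonempty open set of pairs of equiprobable Gaussian classes with $L_*\ge\frac12-\varepsilon$ and $2\mathcal B\le\varepsilon$. There is also a pair with proportional covariances and $2\mathcal B\le\varepsilon$ for which both $L_F$ and the bias-free $L_*$ are at least $\frac12-\varepsilon$.*

*Proof.* Choose $\kappa\ge2$ with $\Phi(-1/\kappa)\ge\frac12-\frac\varepsilon2$, and take $r\le1$ from Theorem 3(b) for $\varepsilon/2$. Use $|\delta|\in(1/\kappa,2/\kappa)$, distinct $s_i\in(1+r/2,1+r)$, and large $d$.

For the second claim, take $\mathcal N(\alpha e_1,I)$ and $\mathcal N(\alpha e_2,(1+\alpha)I)$. By the first equation in (2), all locally optimal normals lie in $\operatorname{span}(e_1,e_2)$, as does Fisher's direction. The Bayes error from these two coordinates tends to $\frac12$ as $\alpha\to0$. Fix a small $\alpha$ and then take $d$ large. ∎

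## 3. Discussion

Saturation does not protect what a DRTP network has learned. The theorems allow every initialization, including an almost perfect network trained beforehand by another method. On the problems of the corollary, continued DRTP training on the same distribution takes that network close to chance. In the second example, no decaying non-summable schedule prevents this. Removing the common mode studied in [3] does not prevent it either: a teaching vector with nonzero entries and $\mathbb Eb_c=0$ is admissible whenever $G\not\equiv0$.

The cause is that each unit optimizes its own score, which depends only on the label and on its own output. Freezing some units, stopping training, adding connections from the input to later layers, or using input-dependent targets as in [10] all fall outside our hypotheses.

The results have several limits. They concern the plain update (1), whereas the image experiments of [1] use Adam on finite datasets. They are time averages, and Theorem 1 gives no time scale. With first-layer biases our proofs require rounding, although its precision is arbitrary. We make no claim about the long-run behavior of backpropagation or DFA, or about the size of $L_*$ for natural images.

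## 4. Materials and Methods

**Conventions.** Functions on the sphere are extended homogeneously with degree zero, and $\nabla,\nabla^2$ are Euclidean derivatives. The letter $K$ denotes positive constants that may change from line to line. For a function $V$ of the parameters, $\mathbb E\Delta V$ is the conditional mean of its one-step increment. The standard normal density is $\varphi$, and $\xi$ is a standard Gaussian vector.

**Quoted results.** Besides Sard's theorem, Lévy's zero–one law and the maximal inequality for nonnegative supermartingales, we use the following.

- The Radon transform of a Schwartz function is smooth in direction and offset. All its derivatives decrease rapidly in the offset [11].
- A nonnegative $C^2$ function $h$ on $\mathbb R$ satisfies $h'^2\le2\|h''\|_\infty h$ (Glaeser's inequality).
- A square-integrable martingale with predictable variation $S_T$ is almost surely $o(S_T^{3/5})+O(1)$. It is $o(T)$ if its increment variances, divided by $t^2$, are summable.
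- $\mathbb P(|q_i\cdot\xi|\le a_i\text{ for all }i)\ge\prod_i\mathbb P(|q_i\cdot\xi|\le a_i)$ (Šidák's inequality [12]).
- If $A=-A$, then $\mathbb P(\xi+h\in A)\ge e^{-|h|^2/2}\,\mathbb P(\xi\in A)$ [12].
- If $\mathcal T$ contains 0 and is covered by $n(r)$ balls of radius $r$, then $\mathbb E\sup_{q\in\mathcal T}|q\cdot\xi|\le K\int_0^\infty\sqrt{\log n(r)}\,dr$ (Dudley's bound [13]).
- One-hidden-layer networks with a bounded nonconstant activation are dense in $L^1$ of any finite measure (Hornik's theorem [14]).

## Supplementary Note 1. Proof of Lemma 1

**Expansions.** For a Schwartz function $\phi$, let $S_\phi(u,s)$ be the density at $s$ of the image of $\phi\,dx$ under $x\mapsto u\cdot\tilde x$. For $u=(w,\beta)$, it is $|w|^{-1}$ times the Radon transform at direction $w/|w|$ and offset $(s-\beta)/|w|$. It is therefore smooth for $|s|\le\frac12$ and vanishes to infinite order at the poles.

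In particular, $G$ is smooth, with $\nabla G(u)=2S_\phi(u,0)$ for $\phi=\sum_cb_c\rho_c\tilde x$. This gives (2) and shows that the poles belong to $\mathcal M_b$.

If $|h(s)|\le Ke^{-|s|}$, Taylor expansion of $S_\phi$ in $s$ gives, uniformly in $u$,
$$\int\phi(x)\,h(Ru\cdot\tilde x)\,dx=\frac{S_\phi(u,0)}R\int h+O(R^{-2}). \tag{S1}$$
The region $|u\cdot\tilde x|>\frac12$ contributes exponentially little, and the error is $O(R^{-3})$ if $h$ is even. Since $\int f'=2$ and $\int f'^2=\frac43$,
$$\mathbb Eg=\frac{\nabla G(u)}R+O(R^{-3}),\qquad\mathbb Egg^T=\frac{\Gamma(u)}R+O(R^{-3}),\qquad\mathbb E|g|^n=O(R^{-1})\quad(n\ge1),$$
where $\Gamma(u)=\frac43S_\phi(u,0)$ for $\phi=\sum_cb_c^2\rho_c\tilde x\tilde x^T$. We have $\Gamma u=0$, and $\Gamma$ is positive definite on $u^\perp$ except at the poles. Put $\gamma=\operatorname{tr}\Gamma$.

Let $\psi$ be smooth on the sphere, and let $V$ be locally bounded and equal to $R^k\psi(u)$ for $R\ge1$. Jumps longer than $R/2$ contribute less than any power of $1/R$, since $|g|\le K|\tilde x|$. Taylor expansion on the remaining jumps gives
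$$\mathbb E\Delta V=\eta R^{k-2}\nabla\psi\cdot\nabla G+\tfrac{\eta^2}2R^{k-3}\big(\operatorname{tr}(\Gamma\nabla^2\psi)+k\gamma\psi\big)+O(R^{k-4}), \tag{S2}$$
$$\mathbb E(\Delta V)^2=O\big(R^{2k-3}|\nabla\psi|^2+R^{2k-5}\big). \tag{S3}$$
All derivatives are evaluated at $u$. For (S3) we used $\mathbb E(u\cdot g)^2=O(R^{-3})$.

**Admissibility.** Write $G(u)=b\cdot\Psi(u)$, where $\Psi_c(u)=\int\rho_c\operatorname{sign}(u\cdot\tilde x)\,dx$. The convex function $b\mapsto\max_ub\cdot\Psi(u)$ is differentiable almost everywhere. Where it is, all maximizers have the same $\Psi(u)$. But $|\Psi_c|=\pi_c$ at the poles and $|\Psi_c|<\pi_c$ elsewhere, so almost every $b$ is admissible.

**Divergence of the weights.** Fix $L$. We construct an open set $O$ with two properties:

- it can be reached from each point of the ball $\{R\le L\}$ by a finite sequence of examples;
- from $O$, the ball is never entered with probability at least $\frac12$.

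This suffices. Since the densities are positive and the updates continuous, the probability of reaching $O$ is positive and lower semicontinuous on the ball, hence bounded below. By Lévy's zero–one law, the ball is then visited only finitely often.

Let $\bar b=\mathbb Eb_c$, so that $G=\pm\bar b$ at the poles.

*Case 1: $\max G>|\bar b|$.* By Sard's theorem, choose $|\bar b|<a<a'<\max G$ with no critical value in $[a,a']$. Let $\chi$ be smooth and nonincreasing, equal to 1 below $a$ and to 0 above $a'$. Put $V=\chi(G)+R^{-1/2}$, and $V=1$ for $R<1$.

On $\mathcal D=\{G>a,\ R>R_*\}$, the function $\gamma$ is bounded below. So is $|\nabla G|$ wherever $\chi'(G)\ne0$. By (S2) and Glaeser's inequality for $-\chi'$,
$$\mathbb E\Delta V\le-\frac{|\chi'|}{KR^2}+\frac{K|\chi'|^{1/2}}{R^3}-\frac1{KR^{7/2}}+\frac K{R^4}.$$
The first two terms sum to at most a constant times $R^{-4}$. Hence $\mathbb E\Delta V\le0$ on $\mathcal D$ for large $R_*>L$. Outside $\mathcal D$ we have $V\ge R_*^{-1/2}$. By the maximal inequality, a trajectory started in $O=\{G>a',\ R>4R_*\}$ stays in $\mathcal D$ with probability at least $\frac12$.

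To reach $O$, use inputs with $w\cdot x=0$. Such an input adds an arbitrary orthogonal vector to $w$ and sends $\beta$ to $\beta+\eta b_cf'(\beta)$. One step makes $w$ nonzero. A further step can turn $w$ by any angle $\alpha\in(-\frac\pi2,\frac\pi2)$, dividing its length by $\cos\alpha$. Three equal turns followed by two opposite turns therefore reach any vector of length at least $8|w|$.

Pick $(w_*,\beta_*)\in O$ with $\beta_*\neq0$. In Case 1 the entries of $b$ have both signs, so some class has $b_c\beta_*>0$. Using only this class gives $\beta_n/\beta_*\to\infty$, whichever orthogonal inputs are chosen. For large $n$, steer $w$ to $(\beta_n/\beta_*)w_*$ and use $x=0$ in the remaining steps. Then $\theta_n\in O$.

*Case 2: the maximum is attained only at poles.* Since $G$ is odd, $\bar b\ne0$. By the symmetry $(\theta,b)\mapsto(-\theta,-b)$, assume $\bar b>0$. Then $G<\bar b$ at every hyperplane. Fubini's theorem gives
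$$M(w):=\mathbb E[b_ce^{-2w\cdot x}]=\int e^{2s}\big(\bar b-G(w,s)\big)\,ds .$$
Thus $M>0$, and restricting the integral to $0\le s\le|w|$ gives $M(w)\ge|w|/K$.

For all real $z$ we have $f'(z)\le4e^{-2z}$ and $f'(z)=4e^{-2z}+O(e^{-4z})$. So, for bounded $w$,
$$\mathbb Eg=e^{-2\beta}(-2\nabla M,\,4M)+O(e^{-4\beta}),\qquad\mathbb E|g|^2=O(e^{-4\beta}).$$
Let $\chi$ now be smooth and nondecreasing, zero up to $\max_{|w|\le L+1}M$, and 1 for large arguments. The function $V=\chi(M(w))+(1+e^\beta)^{-1}$ has a bounded Hessian. On $\mathcal D=\{\chi(M)<1,\ \beta>\beta_*\}$, with $\beta_*>L$ large,
$$\mathbb E\Delta V\le-2\eta e^{-2\beta}\chi'|\nabla M|^2-e^{-3\beta}/K+Ke^{-4\beta}\le0 .$$
Outside $\mathcal D$ we have $V\ge(1+e^{\beta_*})^{-1}$. We may therefore take $O=\{|w|<L+1,\ \beta>\beta_{**}\}$ with $\beta_{**}$ large. It is reached by repeating $x=0$ with a class for which $b_c>0$.

**Time averages.** Apply (S2) and (S3) with $k=3$ and $\psi=1$. The increments of $R^2$ have bounded means, so $\mathbb ER_t=O(\sqrt t)$. The martingale part of $R_T^3$ is therefore $o(T)$. Since $R_t\to\infty$,
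$$R_T^3=\tfrac32\eta^2\sum_{t<T}\gamma(u_t)+o(T)=O(T). \tag{S4}$$

Next suppose that $\nabla\psi\cdot\nabla G\ge|\nabla\psi|^2/K$, and put $A_T=\sum_{t<T}R_t(\nabla\psi\cdot\nabla G)(u_t)\ge0$. By (S3) and (S4), the martingale part of $R_T^3\psi(u_T)$ has predictable variation
$$O\big(T^{2/3}(A_T+T)\big)=O\big((A_T+T)^{5/3}\big).$$
It is thus $o(A_T+T)$, and
$$R_T^3\psi(u_T)=(\eta+o(1))A_T+\tfrac{\eta^2}2\sum_{t<T}\big(\operatorname{tr}(\Gamma\nabla^2\psi)+3\gamma\psi\big)(u_t)+o(T). \tag{S5}$$

Let $\nu$ be any weak limit point of the empirical measures of $(u_t)$. Taking $\psi=G$ gives $\sum_{t<T}R_t|\nabla G(u_t)|^2=O(T)$, so $\nu$ is supported on critical points. Dropping the nonnegative first term on the right of (S5) gives
$$\int\operatorname{tr}(\Gamma\nabla^2\psi)\,d\nu\le6\|\gamma\|_\infty\|\psi\|_\infty . \tag{S6}$$

**The second-order condition.** Let $H=\nabla^2G$, and let $\omega$ be smooth, zero on $(-\infty,0]$ and positive elsewhere. Put $q(u)=\omega(H)\nabla G$, which is smooth in $u$. Its derivative in the direction $\nabla G$ is $Hq+O(|\nabla G|^2)$, and $q^THq\ge0$. Hence
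$$\nabla|q|^2\cdot\nabla G\ge-K|q|\,|\nabla G|^2 .$$

Let $\zeta$ be smooth and nondecreasing, with $\zeta(s)=s$ near 0 and $\zeta$ constant on $[1,\infty)$. For $\varepsilon=1/n$, set
$$\psi=K_1\varepsilon G+\varepsilon^2\zeta(|q|^2/\varepsilon^2).$$
The second term varies only where $|q|\le\varepsilon$. For a large $K_1$ independent of $\varepsilon$, we therefore have $\nabla\psi\cdot\nabla G\ge\varepsilon|\nabla G|^2$. Also $|\nabla\psi|\le K|\nabla G|$ and $\|\psi\|_\infty\le K\varepsilon$, so (S6) applies.

At critical points, $Hu=0$ and $\nabla^2\psi=K_1\varepsilon H+2H^2\omega(H)^2$. Letting $n\to\infty$ yields
$$\int\operatorname{tr}\big(\Gamma H^2\omega(H)^2\big)\,d\nu=0.$$
Away from the poles $\Gamma$ is positive definite on $u^\perp$, and at the poles $H=0$. Thus $\nu(\mathcal M_b)=1$, which proves the claim about distances.

**No bias.** In this case there are no poles, and $\gamma$ is bounded below. Divergence follows as in Case 1 with $V=R^{-1/2}$, and one large orthogonal input reaches $O=\{R>4R_*\}$. The rest is unchanged, and (S4) gives $\liminf R_t/t^{1/3}>0$. ∎

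## Supplementary Note 2. Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** An affine change of the input reduces the problem to $\Sigma=I$ and $\mu_1=0$. It changes $(1+R)|\nabla F|$ by a bounded factor. Let $P$ be the orthogonal projection onto the span of the means, so that $Px$ carries Fisher's discriminants. Put $w^\perp=w-Pw$, which we may assume is nonzero.

Let $z=\theta\cdot\tilde x$ and $\bar f_c=\mathbb E[f'(z)\mid c]$. Gaussian integration by parts shows that $\nabla F$ equals $\sum_c\pi_cb_c\bar f_c\,(\mu_c,1)$ plus a multiple of $(w,0)$.

Fix $c$. Choose $v=Pv$ and $v_0$ such that $v\cdot\mu_{c'}+v_0=\mathbf 1_{c'=c}$ for all $c'$. The vector
$$h=\Big(|w^\perp|v-(v\cdot w)\frac{w^\perp}{|w^\perp|},\ v_0|w^\perp|\Big)$$
is orthogonal to $(w,0)$ and has norm at most $K|w|$. It satisfies $h\cdot(\mu_{c'},1)=|w^\perp|\mathbf 1_{c'=c}$. Taking its product with $\nabla F$ gives
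$$|w^\perp|\,\bar f_c\le K|w|\,|\nabla F|. \tag{S7}$$

Condition on class $c$. Then $z$ is the sum of $z'=w\cdot Px+\beta$ and an independent centered Gaussian of standard deviation $\sigma_c|w^\perp|$. Let $p$ be the density of $z$, and let $\ell$ be a jump of $Q\circ f$. Since $1-\Phi(y)\le\sqrt{\pi/2}\,\varphi(y)$ for $y\ge0$,
$$\mathbb P(\ell\text{ lies between }z\text{ and }z')\le\sqrt{\pi/2}\;\sigma_c|w^\perp|\,p(\ell).$$
On the interval of length $\min(1,\sigma_c|w|)$ that starts at $\ell$ and points toward the mean of $z$, we have $p\ge e^{-1/2}p(\ell)$. Hence $p(\ell)\le K\bar f_c/\min(1,|w|)$. By (S7), the displayed probability is at most $K(1+R)|\nabla F|$. Summing over jumps and classes bounds the probability that $Q(f(z))\neq Q(f(z'))$. ∎

**Proof of Theorem 2.** At a locally optimal hyperplane, (2) shows that $\sum_ca_c(\mu_c-\mu_1)$ is a multiple of $\Sigma w$. This sum is nonzero by affine independence. So $w\cdot x$ is a combination of Fisher's discriminants, and $L_*\ge L_F$.

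For (4), apply (S1) with $h(s)=f'(s)$, $f''(s)$ and $sf'(s)$. The last two have integral zero, so
$$|\nabla F|\le\frac K{1+R},\qquad\|\nabla^2F\|+|\theta\cdot\nabla F|\le\frac K{1+R^2}. \tag{S8}$$
These constants do not depend on $d$. Indeed, a first or second directional derivative involves only the projection of $x$ onto a plane, and the projected Gaussians have parameters in a fixed compact set.

Write $\langle X\rangle=\sum_{t<T}\eta_t\mathbb EX_t/\sum_{t<T}\eta_t$, and let $e_T$ be the ratio in parentheses in (4). We may assume $e_T\le1$. For any minibatch size, $\mathbb Eg=\nabla F$ and $\mathbb E|g|^2\le Kd$. Since $F$ and its Hessian are bounded, summing its increments gives $\langle|\nabla F|^2\rangle\le Ke_T$. By (S8),
$$|\theta\cdot\nabla F|\le\min(R|\nabla F|,\,KR^{-2})\le K|\nabla F|^{2/3},$$
so Jensen's inequality gives $\langle|\theta\cdot\nabla F|\rangle\le Ke_T^{1/3}$.

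Now take $V=R^2(F-\max_c|b_c|)\le0$. It has a bounded Hessian by (S8), and
$$\nabla V\cdot\nabla F\ge R^2|\nabla F|^2-K|\theta\cdot\nabla F| .$$
Its total increase is at most $KR_0^2$. Summing its increments gives $\langle R^2|\nabla F|^2\rangle\le Ke_T^{1/3}$, and therefore $\langle(1+R)|\nabla F|\rangle\le Ke_T^{1/6}$. Lemma 2 and a union bound over the $N$ units give (4). ∎

## Supplementary Note 3. Proof of Theorem 3

We show that, on a set of inputs of substantial probability, the locally optimal hyperplanes together reveal only one real number. Equation (S9) below describes the family of Anderson and Bahadur [15]. The eigenvalue count follows an idea from trust-region theory [16], and the monotonicity argument is that of ordered linear smoothers [17].

Local optimality is invariant under affine changes of the input. We may thus take the classes to be $\mathcal N(0,I)$ and $\mathcal N(\delta,\Sigma)$, where $\Sigma$ is diagonal with entries $s_1<\dots<s_d$. Constants depend only on $\kappa$ unless stated otherwise.

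**Optimality conditions.** Let $\{v\cdot x=\tau\}$, with $|v|=1$, be locally optimal. By (2), $a_2=-a_1$ and the two centroids coincide. That is,
$$(\tau I-p\Sigma)v=\delta,\qquad p=\frac{\tau-v\cdot\delta}{v^T\Sigma v}. \tag{S9}$$

Let $h$ be orthogonal to $v$ and $\Sigma v$, and hence to $\delta$. Replacing $v$ by $v+yh$ leaves both class means of $v\cdot x-\tau$ unchanged. It adds $y^2|h|^2$ and $y^2h^T\Sigma h$ to the two variances. The second derivative of $G$ at $y=0$ is therefore
$$2a_1\tau|h|^2+2a_2p\,h^T\Sigma h=2a_1\,h^T(\tau I-p\Sigma)h .$$
Thus $\tau I-p\Sigma$ is semidefinite on a subspace of codimension at most 2, and at most two of its eigenvalues have the opposite sign.

These eigenvalues $\tau-ps_i$ are strictly monotone in $i$ if $p\ne0$. If $p=0$, they all equal $\tau\neq0$. In either case, those with $4\le i\le d-3$ are nonzero and share one sign.

**A dimension-free covering bound.** We claim that, for $k\ge1$ and $r\le1$, the locally optimal normals with $|\tau|\le k$ can be covered by $K(k/r)^9$ balls of radius $r$. This is clear if $d\le6$.

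Otherwise, let $A>0$ be the minimum of $|\tau-ps|$ on $[s_4,s_{d-3}]$, attained at an endpoint $s_*$. Set $\ell=A+\kappa|p|$ and $\alpha=A/\ell\in(0,1]$. By (S9),
$$1/\kappa\le|\delta|\le\|\tau I-p\Sigma\|\le\ell\le Kk .$$
For $4\le i\le d-3$, and with a common sign,
$$v_i=\pm\frac{q_i(\alpha)}\ell,\qquad q_i(\alpha)=\frac{\delta_i}{\alpha+(1-\alpha)|s_i-s_*|/\kappa}.$$
Each $q_i$ has constant sign, and each $|q_i|$ is nonincreasing in $\alpha$. Consequently,
$$|q(\alpha)-q(\alpha')|^2\le\big|\,|q(\alpha)|^2-|q(\alpha')|^2\big| .$$
Since $|q|\le\ell\le Kk$, the relevant part of each of the two curves $q$ is covered by $K(k/r)^2$ balls of radius $r$. Discretizing $1/\ell$ costs a factor $Kk/r$, and the six other coordinates cost $Kr^{-6}$. This proves the claim.

Now let $\mathcal T_L=\{v/\tau:|\tau|\ge L\}$, where $(v,\tau)$ ranges over the locally optimal hyperplanes. The points with $|\tau|>1/r$ lie in one ball of radius $r$. For the others, use the claim with $k=1/r$ and discretize $1/\tau$. For $L$ bounded below by a positive constant, this shows that
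$$\mathcal T_L\text{ is covered by }Kr^{-19}\text{ balls of radius }r\qquad(r\le1). \tag{S10}$$
If $|q\cdot x|<1$ for all $q\in\mathcal T_L$, then $x$ lies on the same side as the origin of every locally optimal hyperplane with $|\tau|\ge L$.

**The remaining hyperplanes.** Put $D=\Sigma-I$. Where the inverse exists, define
$$w(\lambda)=(I+\lambda D)^{-1}\delta,\qquad h_x(\lambda)=w(\lambda)\cdot x+(\lambda-1)|w(\lambda)|^2 .$$
If $p\ne\tau$ and $\lambda=p/(p-\tau)$, then (S9) gives
$$h_x(\lambda)=(\tau-p)(v\cdot x-\tau). \tag{S11}$$
So if $h_x$ is increasing on an interval and has a zero $\lambda(x)$ there, that zero determines the side of every hyperplane whose parameter lies in the interval.

**Proof of (a).** For each class, put $n_c=\Sigma_cw(1)/\big(w(1)^T\Sigma_cw(1)\big)$, so that $w(1)\cdot n_c=1$. Choose constants $a,r_0>0$ such that on $J=[1-r_0,1+r_0]$:

- $w$, $w'$ and $w''$ are bounded by $K$;
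- $w\cdot n_c\ge\frac12$ for both classes;
- the derivative of $(\lambda-1)|w|^2$ is at least $2a$.

By (S9), $\kappa|p|\ge1/\kappa-|\tau|$. Hence there is a constant $\tau_0>0$ such that every locally optimal hyperplane with $|\tau|<\tau_0$ has its parameter in $J$.

Let $\mathcal T$ consist of $\mathcal T_{\tau_0}$, the curve $w'(J)/a$ and the point $w(1)/(ar_0)$. It is bounded and satisfies (S10). Write $\|x\|_{\mathcal T}=\sup_{q\in\mathcal T}|q\cdot x|$. If $\|x\|_{\mathcal T}<1$, then $a\le h_x'\le K$ on $J$ and $|h_x(1)|<ar_0$. Thus $h_x$ has a unique zero $\lambda(x)\in J$, and this number determines the side of *every* locally optimal hyperplane.

It remains to show that the two class distributions of $\lambda(x)$ overlap. Under class $c$, write $x=x'+yn_c$ with $y=w(1)\cdot x$. The Gaussian variables $x'$ and $y$ are independent. We first prove that
$$\mathbb P\big(\|x'\|_{\mathcal T}\le\tfrac12\ \big|\ c\big)\ge1/K. \tag{S12}$$

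The vector $x'$ is a linear image, of bounded operator norm, of $\xi+\Sigma_c^{-1/2}\mu_c$. By the shift inequality for symmetric sets, it suffices to bound $\mathbb P(\|\xi\|_{\mathcal T'}\le\frac12)$ from below for a bounded set $\mathcal T'$ satisfying (S10). Take nets of $\mathcal T'$ at the scales $2^{-n}$, $n\ge0$. Every point of $\mathcal T'$ is a sum of links, one per scale, where scale $n$ has at most $K2^{38n}$ links, each of length at most $K2^{-n}$. If $|q\cdot\xi|\le2^{-n/2}/8$ for every link $q$ at every scale $n$, then $\|\xi\|_{\mathcal T'}\le\frac12$. By Šidák's inequality, this has probability at least
$$\prod_{n\ge0}\big(2\Phi(2^{n/2}/K)-1\big)^{K2^{38n}}>0,$$
which proves (S12).

Fix $x'$ with $\|x'\|_{\mathcal T}\le\frac12$. There is a constant $y_0>0$ such that $\|x'+yn_c\|_{\mathcal T}<1$ for $|y|\le y_0$. On this interval, the map $y\mapsto\lambda(x'+yn_c)$ sends 0 to 1 and has derivative
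$$-\,w(\lambda)\cdot n_c\,/\,h_x'(\lambda)\in[-K,-1/K].$$
The density of $y$ is bounded below there.

It follows that, under either class, the law of $\lambda(x)$ restricted to $\{\|x\|_{\mathcal T}<1\}$ dominates $1/K$ times Lebesgue measure on a common interval $[1-1/K,1+1/K]$. On that event, a classifier in the definition of $L_*$ is a function of $\lambda(x)$. At each value in the interval it is wrong for one of the two classes. Its error is therefore at least a positive constant.

**Proof of (b).** The set $\mathcal T_L$ lies in the ball of radius $1/L$. By (S10), Dudley's bound and Markov's inequality, we can choose $L=L(\kappa,\varepsilon)$ so that $\sup_{q\in\mathcal T_L}|q\cdot x|<1$ with probability at least $1-\varepsilon/3$.

Below, $o(1)$ refers to $\|D\|\to0$, uniformly in $d$, with $\kappa$ and $\varepsilon$ fixed. If $|\tau|<L$, then $p$ is bounded, and (S9) gives $|\tau-p|=|\delta|+o(1)$. The parameters of these hyperplanes thus lie in a fixed interval $J=[-L',L']$.

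On $J$ we have $|w-\delta|+|w'|+|w''|=o(1)$, so
$$\mathbb E\sup_J|w'\cdot x|\le\mathbb E|w'(0)\cdot x|+\int_J\mathbb E|w''\cdot x|\,d\lambda=o(1).$$
With probability $1-o(1)$, therefore, $h_x'=|\delta|^2+o(1)$ throughout $J$. Also $h_x(0)=\delta\cdot x-|\delta|^2$ has a bounded second moment. Taking $L'$ large enough at the outset ensures that $h_x$ has a zero in $J$ with probability at least $1-\varepsilon/3-o(1)$.

Let $\Omega$ be the intersection of these three events. On $\Omega$, the sides of all locally optimal hyperplanes are again determined by $\lambda(x)$.

If $x\in\Omega$, $\lambda\in J$ and $\lambda(x)\in[\lambda,\lambda+y]$, then $h_x(\lambda)\in[-(|\delta|^2+o(1))y,\,0]$. Under class $c$, the variable $h_x(\lambda)$ is Gaussian, with mean $\delta\cdot\mu_c+(\lambda-1)|\delta|^2+o(1)$ and variance $|\delta|^2+o(1)$. The densities of $\lambda(x)$ restricted to $\Omega$, under the two classes, are therefore at most
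$$|\delta|\,\varphi\big((\lambda-1)|\delta|\big)+o(1)\qquad\text{and}\qquad|\delta|\,\varphi\big(\lambda|\delta|\big)+o(1).$$
Half the integral of their maximum over $J$ is at most $\Phi(|\delta|/2)+o(1)$. This bounds the probability of a correct prediction within $\Omega$. Adding $\mathbb P(\Omega^c)\le2\varepsilon/3+o(1)$ proves (b). ∎
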